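# Length of paths in the approximate solution sets of vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long a path joining two ε-weak efficient solutions of a vector equilibrium problem may have to be, if it must consist of such solutions. The feasible set is compact and convex, with diameter $D$. The bifunction is nonnegative on the diagonal, cone-concave and upper semicontinuous in the first variable, convex-like in the second, and order bounded by $M$. Put $R=M/\varepsilon\ge1$. In the plane the worst-case length is of order $DR^{1/2}$, as it is for convex vector optimization in every dimension $n\ge2$. For equilibrium problems this square-root law fails in $\mathbb R^3$. In $\mathbb R^n$ the exponent of $R$ lies between $1-O(n^{-1/3})$ and $1-2/(n+3)$, so it is less than 1 for each $n$ and tends to 1. The high-dimensional lower bound holds even for strictly monotone affine vector variational inequalities with two criteria.

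**Keywords:** vector equilibrium problem, scalarization, ε-weak efficient solution, path connectedness, geodesic diameter

## 1 Introduction

Let $A$ be a compact convex set and $F$ a bifunction on $A$ with values in a space ordered by a cone $C$. Fix $e\in\operatorname{int}C$ and $\varepsilon>0$. The approximate vector equilibrium problem (VEP) asks for $x\in A$ with
$$F(x,y)\notin-\operatorname{int}C-\varepsilon e\quad\text{for all }y\in A.$$
This extends the scalar problem of Blum and Oettli [1], and covers vector optimization and vector variational inequalities.

Connectedness of the solution set allows one to pass from one solution to another through solutions. Gong [2] and Gong and Yao [3] established it for exact solutions. Chen, Liu, Liu and Huang [4] treated approximate solutions, and obtained path connectedness under strict monotonicity. Han and Huang [5] studied approximate solutions of generalized VEPs, and Hieu [6] proved path connectedness of weak solution sets in convex polynomial optimization. These results do not say how far one has to travel.

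The closest quantitative work concerns optimization. Bolte and Pauwels [7] found a Tikhonov regularization path of infinite length. For one-parameter families of convex programs, Giesen et al. [8, 9] showed that $O(1/\varepsilon)$, and under concave parametrization $O(1/\sqrt\varepsilon)$, approximate solutions serve all parameters; see also Rote [10]. We know of no estimate of path lengths for VEPs.

Here we study the worst-case length $\Lambda_n(R)$ over problems in $\mathbb R^n$ that satisfy the hypotheses of Definition 2.2, with $\operatorname{diam}A=1$ and $F$ bounded by $R\varepsilon$. For $R\ge1$, Theorems 4.1 and 5.1, together with Proposition 3.1 and Example 3.1, give
$$\Lambda_2(R)\asymp R^{1/2},\qquad \Lambda_3(R)\ge cR^{0.51},\qquad \sup_n\Lambda_n(R)\asymp R,$$
$$c_nR^{\,1-an^{-1/3}}\le\Lambda_n(R)\le b_nR^{\,1-2/(n+3)}.$$
For convex vector optimization the order is $R^{1/2}$ for every $n\geq2$. Thus equilibrium and optimization problems behave alike in the plane and differently from dimension three on. The exact exponent for $3\le n<\infty$ is not determined here.

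The upper bounds rest on the fact that affine dependences among solutions, with suitable signs, generate rational arcs of solutions. The arcs have the form of barycentric interpolants [11], and we count them by a cap argument in the manner of Dudley [12]. The example in $\mathbb R^3$ is a lacunary series, related in spirit to the vertical curves of anomalous dimension of Antonelli and Young [13]. The high-dimensional examples iterate, within a fixed dimension, a low-rank approximation of the triangular sign matrix [14].

## 2 Preliminaries

Let $X$ be a real normed space, and let $A\subset X$ be compact and convex with diameter $D>0$. Let $Y\neq\{0\}$ be a real Hausdorff topological vector space, $C\subset Y$ a closed convex pointed cone, and $e\in\operatorname{int}C$. Put
$$C'=\{f\in Y^*: f\ge0\text{ on }C,\ f(e)=1\}.$$

**Definition 2.1.** [4] For $F:A\times A\to Y$ and $f\in C'$, let
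$$\begin{aligned}
V_{\varepsilon-W}&=\{x\in A:F(x,y)\notin-\operatorname{int}C-\varepsilon e\ \text{ for all }y\in A\},\\
V_{\varepsilon}&=\{x\in A:F(x,y)\notin-(C\setminus\{0\})-\varepsilon e\ \text{ for all }y\in A\},\\
V_{\varepsilon-f}&=\{x\in A:f(F(x,y))\ge-\varepsilon\ \text{ for all }y\in A\}.
\end{aligned}$$
The first two are the sets of ε-weak efficient and ε-efficient solutions.

**Definition 2.2.** The problem is *admissible with bound $M>0$* if:

(i) $F(x,x)\in C$ for all $x\in A$.

(ii) $F$ is $C$-concave in the first variable: for $\theta\in[0,1]$,
$$F(\theta x+(1-\theta)x',y)\in\theta F(x,y)+(1-\theta)F(x',y)+C.$$

(iii) $F$ is convex-like in the second variable: for $y,y'\in A$ and $\theta\in[0,1]$ there is $y''\in A$ with
$$F(x,y'')\in\theta F(x,y)+(1-\theta)F(x,y')-C\quad\text{for all }x\in A.$$

(iv) $f(F(\cdot,y))$ is upper semicontinuous for all $f\in C'$ and $y\in A$.

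(v) $Me\pm F(x,y)\in C$ for all $x,y\in A$.

These conditions follow from the hypotheses of [4, Theorem 5.1] at tolerance zero. In particular, a bounded range gives (v), because $(e-C)\cap(C-e)$ is a neighborhood of $0$.

**Lemma 2.1.** [4, Lemma 3.1 and Theorem 4.1] For an admissible problem, $V_{\varepsilon-W}=\bigcup_{f\in C'}V_{\varepsilon-f}$, and $V_{0-f}\ne\varnothing$ for every $f\in C'$.

**Definition 2.3.** For $\varepsilon>0$, let $\ell_\varepsilon$ be the supremum, over $x,x'\in V_{\varepsilon-W}$, of the infimum of the lengths of paths from $x$ to $x'$ in $V_{\varepsilon-W}$. For $R\ge1$, let $\Lambda_n(R)$ be the supremum of $\ell_\varepsilon/D$ over all $\varepsilon>0$ and all admissible problems with bound $R\varepsilon$ in Euclidean $\mathbb R^n$. The data $Y$, $C$, $e$ are arbitrary.

The quantity $\Lambda_n(R)$ is nondecreasing in $n$ and $R$, and $F=0$ shows that $\Lambda_n(R)\ge1$. The letters $a,c$ denote positive absolute constants, and $b_n,c_n$ positive constants depending only on $n$.

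## 3 Scalarization

Fix an admissible problem and $f_0,f_1\in C'$. For $t\in[0,1]$ and $r\ge0$ put
$$f_t=(1-t)f_0+tf_1,\qquad F_t=f_t\circ F,\qquad K_r(t)=V_{r-f_t}.$$
Each $K_r(t)$ is convex, the set $\{(x,t):x\in K_r(t)\}$ is compact, and
$$K_r(s)\cap K_r(u)\subset K_r(t)\quad\text{for }s\le t\le u. \tag{3.1}$$

Choose $z(t)\in K_0(t)$ for each $t$; no continuity is required. Let $L>0$ be any bound for $|F_1-F_0|$, for instance $2M$. Then
$$z(t)\in K_{L|t-s|}(s)\quad\text{for all }s,t\in[0,1]. \tag{3.2}$$
In particular, every $z(t)$ lies in the compact convex set
$$B=K_L(0)\cap K_L(1).$$

We first record what the discretization arguments of [8–10] give.

**Proposition 3.1.** Let the problem be admissible and $R=M/\varepsilon\ge1$. Then $\ell_\varepsilon\le(R+2)D$. If $F(x,y)=\varphi(y)-\varphi(x)$, then $\ell_\varepsilon\le(6\sqrt R+3)D$.

*Proof.* Given $x,x'\in V_{\varepsilon-W}$, choose $f_0,f_1$ so that $x\in K_\varepsilon(0)$ and $x'\in K_\varepsilon(1)$. Let $N=\lceil R\rceil$. By (3.2), the point $z_j=z((2j-1)/(2N))$ lies in $K_\varepsilon((j-1)/N)\cap K_\varepsilon(j/N)$. So the polygon $x,z_1,\dots,z_N,x'$ lies in $V_{\varepsilon-W}$.

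In the second case $z(t)$ minimizes $\varphi_t=f_t\circ\varphi$. Put $\sigma(t)=(\varphi_1-\varphi_0)(z(t))$. For $s<t$,
$$0\le\varphi_t(z(s))-\varphi_t(z(t))\le(t-s)(\sigma(s)-\sigma(t)).$$
Thus $\sigma$ is nonincreasing, and its total decrease is at most $2M$. Bisect $[0,1]$ repeatedly until the right-hand side is at most $\varepsilon$ on each piece $[s,t]$. Then $[z(s),z(t)]\subset K_\varepsilon(t)$.

At most $\min\{1/h,2Rh\}$ intervals of length $h$ are bisected. The sum over dyadic $h$ is at most $4\sqrt{2R}<6\sqrt R$. Adding the segments to $x$ and $x'$ gives the bound. ∎

The second estimate has the right order already in the plane.

**Example 3.1.** Let $A=[0,1]^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. For $j=0,\dots,k$ put $t_j=j/k$, and let $w_j\in\{0,1\}$ be the parity of $j$. Define the convex function
$$h(v,w)=\max_j\Big\{t_jv-\frac{t_j^2}2+\frac{|w-w_j|}{2k^2}\Big\},$$
and let $\varphi=(h,h-v)$ and $F(x,y)=\varphi(y)-\varphi(x)$. We may take $M=2$.

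The points $(0,w_0)$ and $(1,w_k)$ minimize the first and second objective respectively. Moreover $h(t_j,w)=t_j^2/2+|w-w_j|/(2k^2)$. So for $\varepsilon=1/(6k^2)$, every point $(t_j,w)\in V_{\varepsilon-W}$ has $|w-w_j|\le1/3$. Hence $\ell_\varepsilon\ge k/3$, while $R=12k^2$.

The next lemma says that an average of solutions is nearly a solution if the solutions and their weights are nearly uncorrelated.

**Lemma 3.1.** Let $B'\subset B$ be a finite-dimensional convex set. Give its affine hull coordinates, with Euclidean norm $|\cdot|$, in which $B'$ contains the closed unit ball about $0$. Let $z_j\in B'\cap K_r(t_j)$ be finitely many points, and let $\mu_j\ge0$ have sum 1. Suppose that $\eta\in[0,1]$ and
$$t=\sum\mu_jt_j\in[\tfrac14,\tfrac12],\qquad\Big|\sum\mu_j(t_j-t)z_j\Big|\le\frac\eta4 .$$
Then $(1-\eta)\sum\mu_jz_j\in B'\cap K_{r+\eta L}(t)$.

*Proof.* Put $\bar z=\sum\mu_jz_j$ and $v=\sum\mu_j(t_j-t)z_j$. The convex combinations
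$$x_0=\sum\frac{\mu_j(1-t_j)}{1-t}z_j=\bar z-\frac v{1-t},\qquad x_1=\sum\frac{\mu_jt_j}{t}z_j=\bar z+\frac vt$$
are within distance $\eta$ of $\bar z$. Therefore $(1-\eta)\bar z=(1-\eta)x_i+\eta o_i$ for some $o_i\in B'$, $i=0,1$. The functions $F_i(\cdot,y)$ are concave and at least $-L$ on $B$. So for each $y\in A$,
$$\begin{aligned}
F_t((1-\eta)\bar z,y)&\ge(1-\eta)\big[(1-t)F_0(x_0,y)+tF_1(x_1,y)\big]-\eta L\\
&\ge(1-\eta)\sum\mu_jF_{t_j}(z_j,y)-\eta L\ \ge\ -r-\eta L.\qquad∎
\end{aligned}$$

We use the lemma with the following weights. Suppose that $\sum c_j=0$ and that each $c_j/(t_j-t)$ is positive. Put
$$Z(t)=\sum_j\frac{c_j}{t_j-t},\qquad \mu_j(t)=\frac{c_j}{(t_j-t)Z(t)}. \tag{3.3}$$
These weights are positive and have sum 1, and
$$\sum\mu_j(t)t_j=t,\qquad\sum\mu_j(t)(t_j-t)z_j=\frac1{Z(t)}\sum c_jz_j. \tag{3.4}$$

## 4 Existence of short paths

In this section $X=\mathbb R^n$, and we keep the notation of Section 3.

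**Lemma 4.1.** If $L\ge\varepsilon$, then $z(1/4)$ and $z(1/2)$ are joined in $V_{\varepsilon-W}$ by a path of length at most $b_nD(L/\varepsilon)^{(n+1)/(n+3)}$.

*Proof.* We may assume that $B$ is not a point. By John's theorem, its affine hull has coordinates in which $B$ contains the unit ball and lies in the ball of radius $n$. Distances below refer to these coordinates, while lengths of paths refer to the original norm.

Put $\eta=\varepsilon/L$. Let $J\subset[1/4,1/2]$ be a dyadic interval with center $u$ and length $h$. Call $J$ *blocked* if
$$\operatorname{dist}\big(z(u+h),\operatorname{conv}z([0,u-h])\big)\ge\gamma_h:=\frac\eta{6h}.$$

We first cross an interval that is not blocked. Put $t_0=u+h$ and $c_0=1$. There are finitely many $t_j\le u-h$ and $c_j<0$, $j\ge1$, with
$$\sum_{j\ge0}c_j=0,\qquad\Big|\sum_{j\ge0}c_jz(t_j)\Big|<\gamma_h.$$
For $t\in J$ the weights (3.3) are defined, and $Z(t)\ge1/(t_0-t)\ge2/(3h)$. By (3.4) and Lemma 3.1,
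$$x(t)=(1-\eta)\sum\mu_j(t)z(t_j)\in K_\varepsilon(t).$$
Since $|t_j-t|\ge h/2$,
$$|\mu_j'|=\mu_j\Big|\frac1{t_j-t}-\sum_i\frac{\mu_i}{t_i-t}\Big|\le\frac{4\mu_j}h.$$
Also $\sum\mu_j'=0$. Hence the arc $x(t)$, $t\in J$, has length at most $4D$.

We next count the blocked intervals of length $h$. There are none if $\gamma_h>2n$. Otherwise put $\gamma=\gamma_h/(2n)\le1$. List the blocked intervals from left to right, keep every second one, and let $y_1,y_2,\dots$ be the corresponding points $z(u+h)$. Their centers differ by at least $2h$. So there are unit vectors $a_i$ with $\langle a_i,y_i-y_j\rangle\ge\gamma$ for all $j<i$.

The cap
$$\{x:|x-y_i|\le1,\ \langle a_i,x-y_i\rangle>1-\gamma\}$$
misses the unit balls about the earlier points $y_j$. The caps are therefore disjoint. They lie in the ball of radius $n+1$, and each has volume at least $c_n\gamma^{(n+1)/2}$ in the affine hull of $B$. Thus the total number $N$ of blocked intervals satisfies
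$$N\le\sum_{h\text{ dyadic}}\min\Big\{\frac1h,\ b_n\Big(\frac h\eta\Big)^{(n+1)/2}\Big\}\le b_n'\,\eta^{-(n+1)/(n+3)}.$$
For the last inequality, split the sum at $h=\eta^{(n+1)/(n+3)}$.

Starting from $[1/4,1/2]$, bisect blocked intervals until none remains. This leaves at most $N+1$ intervals. Consecutive arcs have endpoints in a common convex set $K_\varepsilon(t)$, so segments join them to each other and to $z(1/4)$ and $z(1/2)$. The total length is at most $(5N+6)D$. ∎

In the plane we get the optimal exponent by counting intersections with lines.

**Lemma 4.2.** If $n=2$ and $L\ge\varepsilon$, then $z(1/4)$ and $z(1/2)$ are joined in $V_{\varepsilon-W}$ by a path of length at most $2k_0D$, where $k_0=1+\sqrt{3L/\varepsilon}$.

*Proof.* Put $\eta=\varepsilon/(3L)$, and consider the compact sets
$$U_r=B\cap\bigcup_{1/4\le t\le1/2}K_r(t).$$
We claim that, for every line $H$ and every $r\ge0$, at most $k_0$ components of $H\cap U_{r+\varepsilon/3}$ meet $U_r$.

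We may assume that $B'=H\cap B$ is a nondegenerate segment, and identify it with $[-1,1]$. Let $x_1<\dots<x_k$ lie in different components, with $x_i\in K_r(t_i)$ and $t_i\in[1/4,1/2]$. The $t_i$ are distinct, because the sets $K_r(t)$ are convex.

Suppose that the sequence $(t_i)$ is not monotone. Then some $t_i$ is larger than both its neighbors or smaller than both. Write $x_i=\theta x_{i-1}+(1-\theta)x_{i+1}$ and take
$$(c_{i-1},c_i,c_{i+1})=\pm(-\theta,1,\theta-1),$$
with the plus sign in the first case. Let $t$ run between $t_i$ and the nearer of $t_{i\pm1}$. By (3.4) and Lemma 3.1 with parameter $0$, the points $\sum\mu_j(t)x_j$ lie in $H\cap U_r$. At the two ends they tend to $x_i$ and to one of $x_{i\pm1}$. This is a contradiction, so $(t_i)$ is monotone.

Suppose next that $|x_{i+1}-x_i|\,|t_{i+1}-t_i|\le\eta$ for some $i$. Lemma 3.1 with these two points gives $(1-\eta)[x_i,x_{i+1}]\subset U_{r+\varepsilon/3}$. With one point and parameters in $[0,\eta]$, it gives the same for the segments from $x_j$ to $(1-\eta)x_j$, $j=i,i+1$. This again connects $x_i$ to $x_{i+1}$, a contradiction. By the Cauchy–Schwarz inequality,
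$$(k-1)\sqrt\eta\le\sum_i\sqrt{|x_{i+1}-x_i|\,|t_{i+1}-t_i|}\le\sqrt{2\cdot\tfrac14}<1,$$
which proves the claim.

Let $S_1$ be the union of the horizontal segments in $U_{2\varepsilon/3}$ with endpoints in $U_{\varepsilon/3}$. Let $S_2$ be the union of the vertical segments in $U_\varepsilon$ with endpoints in $U_{2\varepsilon/3}$. Points count as segments. These sets are compact, and
$$U_{\varepsilon/3}\subset S_1\subset S_2\subset V_{\varepsilon-W}.$$
By the claim, each horizontal line meets $S_1$ in at most $k_0$ intervals. The same holds for vertical lines and $S_2$.

By (3.2), a polygon in $U_{\varepsilon/3}$ joins $z(1/4)$ to $z(1/2)$. By the Arzelà–Ascoli theorem there is therefore a shortest path between them in $S_1$. Parametrized by arc length, it is injective. If it meets one of the horizontal intervals twice, it follows the segment between the two points, and this can happen on only countably many lines. So it meets almost every horizontal line at most $k_0$ times. By Banach's indicatrix theorem, its second coordinate has variation at most $k_0D$.

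Now take a shortest path among those in $S_2$ that have the same endpoints and obey this variation bound. It exists because length and variation are lower semicontinuous. Replacing a subpath by its chord preserves the bound. So the same argument, with vertical lines, shows that its first coordinate has variation at most $k_0D$. Its length is at most $2k_0D$. ∎

**Theorem 4.1.** For all $n\ge1$ and $R\ge1$,
$$\Lambda_n(R)\le b_nR^{\,1-2/(n+3)}.$$
Moreover $cR^{1/2}\le\Lambda_2(R)\le aR^{1/2}$.

*Proof.* Let $M=R\varepsilon$ and $x,x'\in V_{\varepsilon-W}$. Choose $f_0,f_1$ with $x\in K_\varepsilon(0)$ and $x'\in K_\varepsilon(1)$. Put $\beta=(n+1)/(n+3)$, or $\beta=1/2$ when $n=2$. Let $J$ be the least integer with $2^{1-J}M<\varepsilon$.

For $\tau=2^{-j}$, $0\le j<J$, apply Lemma 4.1 or 4.2 to the pair $f_0,f_\tau$, with the points $z(\tau t)$ and $L=2M\tau$. It joins $z(\tau/2)$ to $z(\tau/4)$ by a path of length at most $b_nD(2R\tau)^\beta$. These bounds form a geometric series.

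The resulting path leads from $z(1/2)$ to $z(2^{-J-1})$, which lies in $K_\varepsilon(0)$ by (3.2). One more segment reaches $x$. By symmetry, $z(1/2)$ is joined to $x'$ with the same bound. The lower bound for $\Lambda_2$ follows from Example 3.1. ∎

## 5 Problems without short paths

In this section $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. Thus $C'$ consists of the functionals $f_t(y_0,y_1)=(1-t)y_0+ty_1$, $t\in[0,1]$.

We call a problem a *strictly monotone affine variational inequality* if two conditions hold. First, each component of $F(x,y)$ has the form $\langle T(x),y-x\rangle$ with $T$ affine. Second, $F(x,y)+F(y,x)\in-\operatorname{int}C$ for $x\ne y$. The latter is the monotonicity hypothesis of [4, Theorem 5.2] at tolerance zero.

**Definition 5.1.** A *ladder* in $\mathbb R^d$ with $k$ rungs and margin $\kappa\in(0,1]$ consists of numbers $0\le t_1<\dots<t_k\le1$, points $z_j\in\mathbb R^d$ and affine functions $m_i$ on $\mathbb R^d$ such that
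$$m_i(z_i)=0,\qquad|m_i(z_j)|\le1,\qquad(t_j-t_i)\,m_i(z_j)\ge\kappa\quad(i\ne j).$$

**Lemma 5.1.** If such a ladder exists, then
$$\Lambda_{d+1}(48/\kappa)\ge(k-1)/6.$$
In dimension $3d+5$ the same lower bound holds for a strictly monotone affine variational inequality.

*Proof.* Rescale $\mathbb R^d$ so that $\operatorname{conv}\{z_j\}$ has diameter at most 1. Let $P=\operatorname{conv}\{z_j\}\times[0,1]$, with points $x=(z,w)$. Let $w_j\in\{0,1\}$ be the parity of $j$, and put $x_j=(z_j,w_j)$ and $\varepsilon=\kappa/12$.

Since $|w-w_i|$ is affine on $P$, the formula
$$f_t(G_i(x))=(t-t_i)m_i(z)-\frac\kappa2|w-w_i|$$
defines affine maps $G_i:P\to\mathbb R^2$. Let $\mathcal G=\operatorname{conv}\{0,G_1,\dots,G_k\}$. The components of its members are bounded by $3/2$.

If $t_j$ is nearest to $t$ among $t_1,\dots,t_k$, then $(t-t_i)m_i(z_j)\ge\kappa/2$ for $i\ne j$. Hence
$$f_t(G(x_j))\ge0\quad\text{for all }G\in\mathcal G. \tag{5.1}$$
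It follows that each $G\in\mathcal G$ takes a value in $C$. Otherwise, by separation, some $f_t$ would be negative on the compact convex set $G(P)$.

*The problem in dimension $d+1$.* Let $A=P$. By the Hahn–Mazurkiewicz theorem, there is a continuous map $\Gamma:[0,1]\to\mathcal G$ sending each interval $[j/6,(j+1)/6]$ onto $\mathcal G$. For $y=(z',w')$ put
$$F(x,y)=\Gamma(w')(x)+\pi(y)e,$$
where $\pi(y)$ is the least number $\ge\varepsilon$ for which $F(y,y)\in C$. Then $F$ is continuous, affine in $x$, and bounded by 3.

Given $G\in\mathcal G$, start at a point where $G$ has a value in $C$. Change its last coordinate by at most $1/6$ to reach a point $y$ with $\Gamma(w')=G$. The components of $G$ change by at most $\kappa/12$, so $F(\cdot,y)=G+\varepsilon e$. Any convex combination of the maps $F(\cdot,y)$ has the form $G+\pi e$ with $G\in\mathcal G$ and $\pi\ge\varepsilon$. Thus $F$ is convex-like, and the problem is admissible.

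By (5.1), $x_j\in K_0(t_j)$. Testing against $G_i+\varepsilon e$ shows that
$$|w-w_i|\le4\varepsilon/\kappa=1/3\quad\text{on }K_\varepsilon(t_i). \tag{5.2}$$

*The problem in dimension $3d+5$.* Embed $\mathcal G$ affinely in $\mathbb R^{2d+4}$ with diameter at most 1, and let $A=P\times\mathcal G$. For $\xi=(x,G)$ and $\xi'=(x',G')$ put
$$F(\xi,\xi')=G'(x)-G(x')+\sigma\langle\xi,\xi'-\xi\rangle e.$$
Here $\sigma>0$ is so small that the coefficient of $e$ has modulus at most $\varepsilon/2$. The first two terms are biaffine and skew-symmetric. So this is a strictly monotone affine variational inequality, admissible with bound 4.

By (5.1), $(x_j,0)\in K_{\varepsilon/2}(t_j)$. Testing $(x,G)$ against $(x',G_i)$, where $G(x')\in C$, gives (5.2) again.

*The length.* In both problems $D\le2$ and we may take $M=4$. The set $V_{\varepsilon-W}$ is the union of the closed sets $\bigcup_{t\le t_i}K_\varepsilon(t)$ and $\bigcup_{t\ge t_i}K_\varepsilon(t)$. By (3.1), their intersection is $K_\varepsilon(t_i)$. So a path in $V_{\varepsilon-W}$ from $K_\varepsilon(t_1)$ to $K_\varepsilon(t_k)$ visits $K_\varepsilon(t_2)$, later $K_\varepsilon(t_3)$, and so on. By (5.2), its length is at least $(k-1)/3$. ∎

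On a line, $z_j=t_j=j/k$ and $m_i(z)=z-t_i$ give margin $k^{-2}$. One more dimension improves the exponent.

**Lemma 5.2.** For every $k\ge2$ there is a ladder in $\mathbb R^2$ with $k$ rungs and margin $k^{-1.96}/6$.

*Proof.* Put $\lambda=1000$, $g=4/3$ and $\rho=\sqrt{g/\lambda}$. For $l\ge1$ let $p_l(s)=\cos\lambda^ls$ and $q_l(t)=\sin\lambda^lt$. Define
$$\begin{aligned}
W(s,t)&=2\cos s\sin t-\cos s\sin s-\cos t\sin t\\
&=\sin(t-s)+\sin(t+s)\,(1-\cos(t-s)),\\
E(s,t)&=2\sum_{1\le l<l'}\rho^{l+l'}\big[(p_l(s)-p_l(t))q_{l'}(t)+p_{l'}(s)(q_l(t)-q_l(s))\big],\\
m(s,t)&=4(t-s)+\sum_{l\ge1}\rho^{2l}W(\lambda^ls,\lambda^lt)+E(s,t).
\end{aligned}$$
Then $m(s,s)=0$, and $|m|\le5$ on $[0,1]^2$. Put $p=\sum\rho^lp_l$ and $q=\sum\rho^lq_l$. Collecting the products that involve both variables gives
$$m(s,t)=2p(s)q(t)+v(t)+u(s) \tag{5.3}$$
for suitable functions $u$ and $v$.

Let $h=|t-s|\in(0,1]$, and choose the integer $N\ge0$ with $\lambda^{-1/2}<\lambda^Nh\le\lambda^{1/2}$. Put $x_l=\lambda^lh$. Let $\omega_l=1$ for $l\le0$, and let $\omega_l=W(\lambda^ls,\lambda^lt)/(\lambda^l(t-s))$ for $l\ge1$. Since $\sum_{l\le0}g^l=4$,
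$$\frac{m(s,t)-E(s,t)}{t-s}=\sum_{l\in\mathbb Z}g^l\omega_l .$$
For $l\geq1$ we have $\omega_l\ge(\sin x_l+\cos x_l-1)/x_l$. Consequently, for every $l$,
$$\omega_l\ge\max\{1-x_l,\ -1,\ -3/x_l\}.$$
The first bound is Taylor's formula and the third is immediate. The second follows from these two unless $2<x_l<3$, and there $\sin x_l>0$.

We also have
$$\sum_{l<N}g^l=3g^N,\qquad\sum_{l>N}\frac{g^l}{x_l}\le\frac{\lambda^{1/2}\rho^2}{1-\rho^2}\,g^N<0.043\,g^N.$$
Using the three bounds for $l<N$, $l=N$ and $l>N$ respectively, we obtain
$$\sum_lg^l\omega_l\ge\big(3(1-\lambda^{-1/2})-1-0.129\big)g^N>1.77\,g^N.$$
Each bracket in $E$ has modulus at most $2\min\{x_l,2\}$. Therefore
$$\frac{|E(s,t)|}h\le\frac{4\rho}{1-\rho}\sum_{l\ge1}g^l\min\{1,2/x_l\}\le\frac{4\rho}{1-\rho}(4+0.086)\,g^N<0.63\,g^N.$$

Let $\alpha=\log g/\log\lambda>0.04$. Then $g^N>g^{-1/2}h^{-\alpha}$, and so
$$(t-s)\,m(s,t)\ge g^Nh^2\ge\tfrac56h^{1.96}.$$
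Take $t_j=j/k$ and $z_j=(q(t_j),v(t_j))$. By (5.3), there are affine functions $m_i$ with $m_i(z_j)=m(t_i,t_j)/5$. These form the ladder. ∎

**Lemma 5.3.** For all integers $K\ge2$ and $N\ge1$ there is a ladder with $K^N$ rungs and margin $(900K)^{-N}$ in a dimension $d\le a\log^3K$. The dimension does not depend on $N$.

*Proof.* We need a $K\times K$ matrix $\Sigma$ of rank $r=O(\log^3K)$ with zero diagonal and
$$1\le\operatorname{sgn}(j-i)\,\Sigma(i,j)\le3\quad(i\ne j).$$
Such approximations are known [14], and we recall a proof.

For integers $|u|<K$, the discrete sine transform gives
$$\operatorname{sgn}u=\sum_{\nu<K,\ \nu\text{ odd}}\frac2K\cot\frac{\pi\nu}{2K}\,\sin\frac{\pi\nu u}K .$$
The coefficients are positive, with sum $S=O(\log K)$. Draw $J=\lceil8S^2\log(2K)\rceil$ frequencies independently, with probabilities proportional to the coefficients. By Hoeffding's inequality, for some draw the average of $S\sin(\pi\nu u/K)$ is within $1/2$ of $\operatorname{sgn}u$ for all these $u$. Twice this average, at $u=j-i$, is a suitable matrix of rank at most $2J$.

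Write $\Sigma(i,j)=\langle p_i,q_j\rangle$ with $p_i,q_j\in\mathbb R^r$, and put $\rho=1/30$. Index the rungs by the words $I=(i_0,\dots,i_{N-1})$ over $\{1,\dots,K\}$, in lexicographic order. Give them equally spaced parameters $t_I\in[0,1]$ with step $K^{-N}$. For words $I$ and $I'=(j_0,\dots,j_{N-1})$ define
$$m(I,I')=\sum_{l,l'}\rho^{l+l'}\Sigma(i_l,j_{l'})-\sum_{l<l'}\rho^{l+l'}\Sigma(j_l,j_{l'})-\sum_{l>l'}\rho^{l+l'}\Sigma(i_l,i_{l'}).$$
For fixed $I$, this is an affine function of the point
$$z_{I'}=\Big(\sum_l\rho^lq_{j_l},\ \sum_{l<l'}\rho^{l+l'}\Sigma(j_l,j_{l'})\Big)\in\mathbb R^{r+1}.$$
It vanishes when $I'=I$.

Suppose that $I$ and $I'$ first differ at position $s$. For each pair $(l,l')$ with $\min\{l,l'\}<s$, the terms cancel or vanish. The pair $(s,s)$ contributes $\rho^{2s}\Sigma(i_s,j_s)$. The remaining pairs contribute, in modulus, at most
$$6\rho^{2s}\big((1-\rho)^{-2}-1\big)<\rho^{2s}/2.$$
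So $m(I,I')$ has the sign of $t_{I'}-t_I$, and $\rho^{2N-2}/2\le|m(I,I')|\le4$. Dividing $m$ by 4 gives the ladder. ∎

**Theorem 5.1.** For all $R\ge1$ the following hold.

(i) $\Lambda_3(R)\ge cR^{0.51}$.

(ii) $\Lambda_n(R)\ge c_nR^{\,1-an^{-1/3}}$ for every $n\geq1$.

(iii) $cR\le\Lambda_n(R)\le R+2$ whenever $n\ge a\log^3(2R)$.

Two criteria suffice for all the lower bounds. Those in (ii) and (iii), and that in (i) with $\mathbb R^{11}$ in place of $\mathbb R^3$, hold for strictly monotone affine variational inequalities.

*Proof.* The problem $F(x,y)=\sigma\langle x,y-x\rangle e$, with $\sigma>0$ small, has $V_{\varepsilon-W}=A$. It gives the lower bound 1 within the restricted class, which deals with bounded ranges of $R$. It also gives (ii) for small $n$, if $a$ is so large that the exponent is negative for those $n$.

Lemmas 5.1 and 5.2 give $\Lambda_3(288k^{1.96})\ge(k-1)/6$, and the same for the restricted class in dimension 11. Since $1/1.96>0.51$, (i) follows.

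For large $n$, choose $K$ with $\log K\ge cn^{1/3}$ such that the dimension $d$ in Lemma 5.3 satisfies $3d+5\le n$. Lemma 5.1 gives
$$\Lambda_n\big(48(900K)^N\big)\ge(K^N-1)/6\quad\text{for all }N\ge1,$$
within the restricted class. This proves (ii), because
$$\frac{\log K}{\log(900K)}\ge1-\frac{\log900}{\log K}.$$

For (iii), take $N=1$ and $K=\lfloor R/43200\rfloor$. The upper bound is Proposition 3.1. ∎

**Remark 5.1.** The same orders of growth hold for the ε-efficient set $V_\varepsilon$. A point of $V_{r-f}$ with $r<\varepsilon$ is ε-efficient, so
$$V_{\varepsilon/2-W}\subset V_\varepsilon\subset V_{\varepsilon-W}.$$
If $x\in V_\varepsilon$, choose $f$ with $x\in V_{\varepsilon-f}$. By concavity, the segment from $x$ to a point of $V_{0-f}$ stays in $V_\varepsilon$. So any two points of $V_\varepsilon$ are at path distance at most $\ell_{\varepsilon/2}+2D$ in $V_\varepsilon$. The lower bounds carry over because the endpoints in all our examples lie in $V_{\varepsilon/2-W}$.

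**Remark 5.2.** The lower bounds are worst-case statements, and the problems used for them depend on $R$. Let
$$\theta_n=\limsup_{R\to\infty}\frac{\log\Lambda_n(R)}{\log R}.$$
We have shown that $\theta_2=1/2$, that $0.51\le\theta_3\le2/3$, and that
$$\frac2{n+3}\le1-\theta_n\le\frac a{n^{1/3}}.$$
The value of $\theta_3$ and the true order of $1-\theta_n$ remain open.
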